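# A Half-Exponential Trade-Off for Finite Axiomatisation by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinite axiom scheme can be replaced by a finite conservative extension, for instance by reflecting syntax and semantics in new sorts, as Schoisswohl and Kovács did for induction. Such a replacement preserves theorems. It need not preserve the lengths of their proofs, which may grow (*slow-down*) or shrink (*speed-up*).

We determine how small these two effects can be made in the worst case. We consider Hilbert-style proofs, and theories in a finite signature that have polynomial-time recognisable axioms and prove that two distinct elements exist. Growth is measured on a scale where polynomials have height 0, half-exponential growth has height 1/2, and exponentials have height 1. For every rational $a\in[0,1]$, each such theory has a finite conservative extension, with new sorts, whose slow-down has height at most $a$ and whose speed-up has height at most $1-a$. This is optimal. For quantifier-free induction over a fixed signature with uninterpreted symbols, the two heights add up to at least 1 in *every* finite extension. The same holds for the acyclicity axioms of bit strings, for the Tarski biconditionals, and for local reflection over Peano Arithmetic. No complexity-theoretic assumption is used.

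## 1 Introduction

Reasoning about datatypes relies on infinite families of axioms, such as induction for literals [17] and acyclicity of constructors [11]. One way to hand such a family to a first-order prover is to replace it by finitely many axioms in a larger signature. Schoisswohl and Kovács [18] give a general method for this. They add sorts for formulas and environments, axiomatise a truth predicate, and state the induction scheme as a single sentence. The existence of finite conservative extensions goes back to Kleene [10] and to Craig and Vaught [4].

Conservativeness guarantees that the same sentences of the original language are provable. A more faithful encoding would also guarantee that the same sentences have *short* proofs. We ask how far the method of [18], or any other finite encoding, can be improved in this direction.

Several particular extensions have been studied from this point of view. The finitely axiomatised theory $\mathsf{ACA}_0$ has non-elementary speed-up over Peano Arithmetic $\mathsf{PA}$, by work of Pudlák and Solovay (see [6, 16]). Fischer [8] obtains such speed-ups for theories of truth. Enayat, Łełyk and Wcisło [7] show that compositional truth without extended induction has at most polynomial speed-up over $\mathsf{PA}$, but that theory retains infinitely many axioms. Daoud and Pakhomov [6] prove doubly exponential speed-ups between axiomatisations of decidable theories. These results compare specific pairs of theories. Pakhomov and Visser [14, Question 4.4] propose comparing all finite conservative extensions of a theory by proof length. We know of no published tight trade-off that ranges over all of them.

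We prove such a trade-off for Hilbert-style proofs and *admissible* theories, which have a finite signature, polynomial-time recognisable axioms, and provably two distinct elements. The obstruction is that a finite theory has a short proof of one sentence, in the original language, that entails all of its short theorems in that language. If the original theory has exponentially many independent short axioms, then either some of them have become expensive, or this sentence has become cheap. For such theories the best balance is half-exponential.

Our contributions are the following.

- We prove a lower bound relating the slow-down and the speed-up of every finite extension of an admissible theory (Section 3).
- We construct, for every admissible theory, conservative reflective extensions in which slow-down is exchanged for speed-up at a chosen rate (Section 4).
- We show that the two bounds match in height for four natural theories, including quantifier-free induction with uninterpreted symbols and the Tarski biconditionals of [18] (Section 5).

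The lower bound adapts the idea behind Pudlák's short proofs of finite consistency statements [15]. The upper bound combines the evaluation axioms of [18] with a Ramsey colouring argument from algebraic logic, which goes back to Monk [13]. See also [9] for the connection between algebraic logic and proofs with few variables.

## 2 Preliminaries

We use multi-sorted first-order logic with equality $\approx$, finite signatures and nonempty sorts. The primitive connectives are $\neg,\vee,\forall$. A theory is a set of sentences, called its axioms. An atom is *unnested* if it has the form $P(\bar x)$, $x\approx y$ or $f(\bar x)\approx y$, where $\bar x,x,y$ are variables.

**Proofs.** We fix a Hilbert calculus with modus ponens and generalisation. It has finitely many propositional schemes, the finitely many closed equality axioms of the signature, and the schemes

$$\forall x.\phi\to\phi[x\mapsto t]\qquad(t\text{ free for }x\text{ in }\phi),\tag{Q1}$$

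$$\forall x.(\phi\to\psi)\to(\phi\to\forall x.\psi)\qquad(x\text{ not free in }\phi).\tag{Q2}$$

A proof is a sequence of formulas, and its size is the sum of their lengths. Variable indices are written in binary. By $\|\phi\|_T$ we denote the least size of a proof of $\phi$ from $T$. Natural deduction and the sequent calculus with cut are polynomially equivalent to this calculus [16].

We use the standard facts that the following transformations have polynomial cost:

- the deduction theorem, renaming of variables, and replacement of equals or equivalents;
- unnesting of atoms, and treating $f(\bar x)\approx y$ as a predicate with totality and uniqueness axioms;
- translation along an interpretation, where the cost is polynomial in the sizes of the proof, the defining formulas, and the proofs of the translated axioms.

**Admissible theories.** A theory $T$ over $\Sigma$ is *admissible* if its axioms are recognisable in polynomial time and, for some sort $\tau$, it proves

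$$\mathsf{Two}:=\exists x,y:\tau.\ x\not\approx y.$$

We then allow quantified *Boolean variables*. A Boolean variable $b$ abbreviates $u\approx u'$ for its own pair of variables of sort $\tau$. From $\mathsf{Two}$ there is a polynomial-size proof of $\exists b.(b\leftrightarrow\phi)$ whenever $b$ is not free in $\phi$.

**Extensions.** A *finite extension* of $T$ is a finite theory $U$, over a signature containing $\Sigma$ and possibly new sorts, such that $U\vDash T$. It is *conservative* if it proves no further $\Sigma$-sentences. With $\phi$ ranging over the $\Sigma$-sentences provable in $T$, put

$$\mathrm{slow}_U(n)=\max\big(\{n\}\cup\{\|\phi\|_U:\|\phi\|_T\le n\}\big),$$

$$\mathrm{fast}_U(n)=\max\big(\{n\}\cup\{\|\phi\|_T:\|\phi\|_U\le n\}\big).$$

The *covering size* $\mathrm{cov}_T(n)$ is the least total length of a set of axioms of $T$ that entails all axioms of $T$ of length at most $n$.

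**Height.** We compare growth rates through fractional iterates of the exponential, as is done for circuit size in [12]. Logarithms are to base 2. Let $A$ be the generalised logarithm (cf. [3]), given by

$$A(x)=x\quad(0\le x\le1),\qquad A(x)=1+A(\log x)\quad(x>1).$$

It is a continuous increasing bijection of $[0,\infty)$, and $A(2^x)=A(x)+1$. The *height* of a function $f$ is

$$\mathrm{ht}(f)=\limsup_{n\to\infty}\big(A(f(n))-A(n)\big).$$

For $a\ge0$ the function $\exp_a(x)=A^{-1}(A(x)+a)$ has height $a$. The function $\exp_{1/2}$ is half-exponential, since $\exp_{1/2}(\exp_{1/2}(x))=2^x$.

Except at isolated points, $A'(x)=A'(\log x)/(x\ln2)$ for $x>1$. So $A'$ is bounded and tends to 0. For every constant $c\ge1$ it follows that

$$A(x^c)-A(x)=A(\log\log x+\log c)-A(\log\log x)\longrightarrow0.\tag{1}$$

Thus polynomial changes do not affect heights, and $2^{\varepsilon n}$ has height 1 for each $\varepsilon>0$.

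## 3 Bounded Reflection

Throughout Sections 3 and 4, $T$ is an admissible theory over $\Sigma$. We first define truth for formulas of bounded size, using Boolean variables as codes. We then use this definition to summarise the short axioms of $T$, and the short theorems of a finite extension.

### 3.1 Truth definitions

The first lemma is a version of the known elimination of abbreviations, due to Ferrante and Rackoff, Solovay, and Avigad (see [1, 16]). We include a proof of the form we need.

**Lemma 1.** *Let $\delta_1,\dots,\delta_r$ be expressions such that each $\delta_i$ is an atom or one of $\neg R_j$, $R_j\vee R_l$, $\forall x.R_j$ with $j,l<i$. In polynomial time one can compute formulas $R_1,\dots,R_r$ and proofs of $R_i\leftrightarrow\delta_i$ from $\mathsf{Two}$. The bound variables of $R_i$ are fresh. Apart from these, equality and the sort $\tau$, the formula $R_i$ uses only what occurs in $\delta_1,\dots,\delta_i$.*

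*Proof.* We build formulas $E_i$ with free Boolean variables $b_1,\dots,b_i$, set $R_i:=\exists b_1\dots b_i.(E_i\wedge b_i)$, and successively prove

$$E_i\leftrightarrow\bigwedge_{j\le i}(b_j\leftrightarrow R_j).\tag{2}$$

Let $E_0$ be a valid sentence. If $\delta_i$ is not a quantification, let $E_i:=E_{i-1}\wedge(b_i\leftrightarrow\delta_i')$, where $\delta_i'$ has $b_j$ in place of each $R_j$.

If $\delta_i=\forall x.R_j$, write $E_{i-1}$ as $E[x,\bar b]$ and consider

$$\exists u,\bar c.\ \forall v.\ \exists\bar d.\ \Big((b_i\leftrightarrow c_j)\wedge(c_j\to d_j)\wedge E[x,\bar b]\wedge E[u,\bar c]\wedge E[v,\bar d]\Big).$$

We obtain $E_i$ by replacing the last three conjuncts with

$$\forall z,\bar e.\Big((z,\bar e)\in\{(x,\bar b),(u,\bar c),(v,\bar d)\}\to E[z,\bar e]\Big),$$

where Boolean components are compared by $\leftrightarrow$. As $E_i$ contains only one copy of $E_{i-1}$, all sizes are polynomial.

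The formula $\exists u.\forall v.((b_i\leftrightarrow R_j[u])\wedge(R_j[u]\to R_j[v]))$ is equivalent to $b_i\leftrightarrow\forall x.R_j$. So in every case, (2) for $i-1$ gives a polynomial-size proof of

$$E_i\leftrightarrow\bigwedge_{j<i}(b_j\leftrightarrow R_j)\wedge(b_i\leftrightarrow\delta_i).$$

By $\mathsf{Two}$, suitable values of the $b_j$ exist. This yields $R_i\leftrightarrow\delta_i$, and then (2) for $i$. ∎

Let $\Lambda\supseteq\Sigma$ be a signature, and let $\bar x$ list the variables $x^\sigma_v$ with $v<N$ and $\sigma$ a sort of $\Lambda$. An *$N$-program* has one instruction at each position $i<2N$. An instruction is an unnested atom over $\bar x$, or one of $\neg j$, $j\vee l$, $\forall x.j$, with $j,l<i$ and $x$ in $\bar x$. Positions $i<N$ may use only symbols and sorts of $\Sigma$. Each position of a program denotes a formula in the obvious way.

There are $N^{O(1)}$ possible instructions $\iota$ at a position $i$. We take a Boolean variable $p_{i,\iota}$ for each, and let $\mathrm{Prog}(\bar p)$ say that exactly one of them is true at every position. Splitting the right-hand sides below into single connectives, in order of increasing $i$, Lemma 1 gives formulas $S_i(\bar p,\bar x)$ and polynomial-size proofs of

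$$S_i\leftrightarrow\bigvee_\iota\,(p_{i,\iota}\wedge\iota^S).\tag{3}$$

Here $\iota^S$ is the atom $\iota$ itself, or $\neg S_j$, $S_j\vee S_l$, $\forall x.S_j$, respectively. For $i<N$, the formula $S_i$ is a $\Sigma$-formula.

If $\bar p$ describes a particular program, then (3) shows that $S_i$ is equivalent to the formula at position $i$. The proof is polynomial in $N$ and the lengths of the formulas denoted by the program.

### 3.2 Reflecting axioms

**Lemma 2.** *There are $\Sigma$-sentences $\rho_1,\rho_2,\dots$ with unnested atoms such that*

1. *$\rho_k$ is computable in time $k^{O(1)}$;*
2. *each axiom of $T$ of length at most $k$ has a proof of size $k^{O(1)}$ from $\rho_k$;*
3. *$\|\rho_k\|_T\le2^{O(k)}$.*

*Proof.* Encode strings of length at most $k$ by $O(k)$ bits $\bar w$, and take $\Lambda=\Sigma$. For a suitable $N=k^{O(1)}$, map $\bar w$ to an $N$-program as follows. If $\bar w$ encodes an axiom, the last position denotes an unnested variant of that axiom. Otherwise it denotes a fixed valid sentence. Unused positions hold atoms.

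This map is computable in polynomial time, so we can construct a polynomial-size circuit for it. Let $C(\bar w,\bar z,\bar p)$ be the conjunction of its gate equations, with inner gates $\bar z$ and outputs $\bar p$. Put

$$\rho_k:=\mathsf{Two}\wedge\forall\bar w,\bar z,\bar p.\big(C(\bar w,\bar z,\bar p)\to\forall\bar x.S_{2N-1}\big).$$

Fix truth values for $\bar w$. Evaluating the circuit and applying (3) proves, in size $k^{O(1)}$, that this instance of the second conjunct is equivalent to the sentence denoted by the program. One instance gives (2). A case distinction over all $2^{O(k)}$ instances gives (3). ∎

### 3.3 Reflecting proofs

A finite extension may have a short proof of each axiom of $T$ without having a short proof that all these proofs exist. So we cannot assume that it proves $\rho_k$ quickly. We use a sentence that refers to the extension's own proofs instead.

**Theorem 3.** *Let $U$ be a finite extension of $T$. For every $m\ge2$ there is a $\Sigma$-sentence $\chi_m$ with $\|\chi_m\|_U\le m^{O(1)}$ that entails every $\Sigma$-sentence $\phi$ with $\|\phi\|_U\le m$.*

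*Proof.* Let $\Lambda$ be the signature of $U$.

**(i) Proofs as programs.** Unnest all atoms and treat function graphs as predicates. This turns $U$ into a fixed finite set $U'$ of consequences of $U$, in which we include the equality, totality and uniqueness axioms. A $U$-proof of $\phi$ of size at most $m$ becomes a polynomial-size proof from $U'$ of an equivalent $\Sigma$-sentence $\phi'$. In this proof, (Q1) is used only with variables as terms.

Rename the variables not occurring in $U'$ so that all indices are polynomially bounded. For some $N=m^{O(1)}$ independent of $\phi$, the subformulas of the proof can then be listed as an $N$-program, with one designated position for each. We put the subformulas of $\phi'$ at positions below $N$.

**(ii) Local rules.** We introduce three kinds of *judgements*, each with a meaning whose only free variables are $\bar p$.

| Judgement | Reading | Meaning |
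|---|---|---|
| $\mathrm{Thm}(i)$ | $i$ is provable | $\forall\bar x.S_i$ |
| $\mathrm{Fresh}(x,i)$ | $x$ is not free in $i$ | $\forall\bar x.(S_i\to\forall x.S_i)$ |
| $\mathrm{Sub}(i,x,y,j)$ | $j$ is $i$ with $y$ for $x$ | $\forall\bar x.(S_j\leftrightarrow S_i[x\mapsto y])$ |

Judgements are derived by the following rules.

- $\mathrm{Fresh}(x,i)$ holds if $i$ carries an atom without $x$, or an instruction $\forall x.j$. It also holds if $i$ carries a non-atomic instruction and $x$ is fresh for all its arguments.
- $\mathrm{Sub}(i,x,y,i)$ holds if $x=y$ or $\mathrm{Fresh}(x,i)$ holds.
- $\mathrm{Sub}(i,x,y,j)$ holds if $i$ and $j$ carry atoms $\alpha$ and $\alpha[x\mapsto y]$. It also holds if they carry the same propositional connective, or the same quantifier $\forall z$ with $z\notin\{x,y\}$, and $\mathrm{Sub}$ holds between corresponding arguments.
- $\mathrm{Thm}(i)$ holds if the instructions at and below $i$ spell out a member of $U'$. It also holds if they spell out a logical scheme, with positions in place of the schematic letters. For (Q1) and (Q2) we require the corresponding $\mathrm{Sub}$ or $\mathrm{Fresh}$ judgement.
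- $\mathrm{Thm}(i)$ follows from $\mathrm{Thm}(j)$ if $i$ carries $\forall x.j$. It follows from $\mathrm{Thm}(j)$ and $\mathrm{Thm}(l)$ if $l$ carries $j'\vee i$ and $j'$ carries $\neg j$.

Since $U'$ is finite, each rule mentions a bounded number of positions and variables. Hence there are $N^{O(1)}$ rules.

Each rule preserves meanings. More precisely, assume $\mathrm{Prog}(\bar p)$, the variables $p_{i,\iota}$ named by the rule, and the meanings of its premises. Then $U$ proves the meaning of its conclusion in size $N^{O(1)}$. Indeed, after a bounded number of applications of (3), what remains is a member of $U'$ or an instance of one of finitely many valid inferences, under the prefix $\forall\bar x$.

The rules for $\mathrm{Fresh}$ and $\mathrm{Sub}$ are the recursive definitions of non-freeness and of substitution without capture. Therefore, for the program from (i), the rules derive $\mathrm{Thm}(i)$ at the position $i$ of every line of the proof.

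**(iii) The sentence.** Take a Boolean variable $q_J$ for each judgement $J$. Let $\mathrm{Closed}(\bar p,\bar q)$ be the conjunction of all rules, read as propositional implications. With $\bar x_\Sigma$ listing the variables in $\bar x$ whose sorts belong to $\Sigma$, put

$$\chi_m:=\mathsf{Two}\wedge\forall\bar p.\Big(\mathrm{Prog}(\bar p)\to\exists\bar q.\big(\mathrm{Closed}(\bar p,\bar q)\wedge\bigwedge_{i<N}(q_{\mathrm{Thm}(i)}\to\forall\bar x_\Sigma.S_i)\big)\Big).$$

This is a $\Sigma$-sentence, because positions $i\ge N$ enter only through Boolean variables.

To prove $\chi_m$ in $U$, choose each $q_J$ to be the truth value of the meaning of $J$. Then $\mathrm{Closed}$ follows from (ii), and the last conjunct is immediate. The proof has size $m^{O(1)}$.

Finally, let $\|\phi\|_U\le m$ and consider a model of $\chi_m$. Choose $\bar p$ to describe the program from (i), with $\phi'$ at position $i<N$. Every $\bar q$ satisfying $\mathrm{Closed}$ makes $q_{\mathrm{Thm}(i)}$ true. So the model satisfies $\forall\bar x_\Sigma.S_i$, hence $\phi'$, hence $\phi$. ∎

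### 3.4 Lower bound

**Theorem 4.** *For every finite extension $U$ of an admissible theory $T$, conservative or not, there is a constant $c$ such that for all $n\ge2$,*

$$\mathrm{fast}_U\big(\mathrm{slow}_U(n)^c\big)\ \ge\ \mathrm{cov}_T(n).$$

*Proof.* Let $m=\mathrm{slow}_U(n)\ge n$ and $\psi=\chi_m\vee\rho_n$. By Lemma 2, $T$ proves $\psi$. By Theorem 3, $\|\psi\|_U\le m^c$ for a constant $c$. So $\psi$ has a $T$-proof of size at most $\mathrm{fast}_U(m^c)$.

An axiom of length at most $n$ is its own $T$-proof, and therefore has a $U$-proof of size at most $m$. Thus it follows from $\chi_m$. It also follows from $\rho_n$, and hence from $\psi$. Consequently the axioms occurring in any $T$-proof of $\psi$ entail all axioms of length at most $n$. Their total length is at least $\mathrm{cov}_T(n)$. ∎

## 4 Delayed Reflective Extension

We next build a finite extension in which $\rho_k$ becomes available only to proofs of size about $g(k)$. A *delay function* is a nondecreasing function $g:\mathbb N\to\mathbb N$ with $g(k)\ge k$ that is computable in time polynomial in its value. We write $g^{-1}(n)=\max(\{0\}\cup\{k:g(k)\le n\})$.

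The construction has two parts. The first is a truth theory in the style of [18], whose formulas are numbered by a sort of indices. It asserts $\rho_k$ only if there are more than $g(k)^2$ indices. The second part says that there are infinitely many indices, in such a way that a proof of size $n$ can be simulated with only $n^2+1$ of them.

### 4.1 Signature

We may assume that the variables of $\rho_k$ have indices at most $k^{O(1)}$. List the subformulas of $\rho_1$, then those of $\rho_2$, and so on, as $\phi_0,\phi_1,\dots$. Then $\phi_i$ is computable in time polynomial in $i$, and the subformulas of $\rho_k$ occur at positions at most $k^{O(1)}$.

We add three sorts to $\Sigma$.

**Indices.** The sort $\mathsf{idx}$ has a binary predicate $\prec$, predicates $\mathrm{Zero}$ and $\mathrm{Succ}$, and predicates for the following *syntax relations* on $\mathbb N$. Here $\alpha$ ranges over the finitely many shapes of unnested $\Sigma$-atoms, and $\sigma$ over the sorts of $\Sigma$.

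| Predicate | Intended meaning |
|---|---|
| $\mathrm{Atom}_\alpha(i,v_1,\dots,v_r)$ | $\phi_i=\alpha(x_{v_1},\dots,x_{v_r})$ |
| $\mathrm{Neg}(i,j)$ | $\phi_i=\neg\phi_j$ |
| $\mathrm{Or}(i,j,l)$ | $\phi_i=\phi_j\vee\phi_l$ |
| $\mathrm{All}_\sigma(i,v,j)$ | $\phi_i=\forall x_v^\sigma.\phi_j$ |
| $\mathrm{Due}(i,t)$ | $\phi_i=\rho_k$ for some $k$ with $g(k)^2\le t$ |

Each relation is decidable in time polynomial in the sum of its arguments. Finitely many auxiliary predicates on $\mathsf{idx}$ are introduced below.

**Environments.** The sort $\mathsf{env}$ comes with a predicate $\mathrm{Sat}$ on $\mathsf{env}\times\mathsf{idx}$. For each sort $\sigma$ of $\Sigma$ we add functions

$$\mathrm{val}_\sigma:\mathsf{env}\times\mathsf{idx}\to\sigma,\qquad\mathrm{push}_\sigma:\mathsf{env}\times\mathsf{idx}\times\sigma\to\mathsf{env}.$$

**Vertices.** The sort $\mathsf{vtx}$ has a binary predicate $<$ and a function $\mathrm{col}:\mathsf{vtx}\times\mathsf{vtx}\to\mathsf{idx}$. We regard $\mathrm{col}$ as a colouring of edges by indices.

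### 4.2 Axiomatisation

Free variables in the following axioms are universally quantified.

**Order.** The relation $\prec$ is a strict linear order with a least element, and every element that is not greatest has an immediate successor. $\mathrm{Zero}$ holds exactly of the least element, and $\mathrm{Succ}$ is the immediate successor relation. These axioms allow $\mathsf{idx}$ to be finite.

**Syntax.** We add a finite set $H$ of function-free definite Horn clauses that compute the syntax relations from $\mathrm{Zero}$ and $\mathrm{Succ}$. This is the usual simulation of Turing machines by Horn clauses [5].

For each relation, fix a deterministic polynomial-time machine with one one-way infinite tape. Initially, cell $p$ records which of the arguments $\bar a$ exceed $p$. Both $<$ and $\le$ on numbers have Horn definitions from $\mathrm{Succ}$, so this initial row has one too. Predicates $\mathrm{Cell}_s(\bar a,t,p)$ say that cell $p$ has content $s$ at time $t$, where $s$ includes the state if the head is there. Further clauses derive each cell from its neighbourhood in the previous row, and derive the relation from an accepting state.

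Let $H_m$ be the least model of $H$ on $\{0,\dots,m-1\}$ with the standard $\mathrm{Zero}$ and $\mathrm{Succ}$. It has $m^{O(1)}$ facts, each derivable in $m^{O(1)}$ steps. A derivation of $\mathrm{Cell}_s(\bar a,t,p)$ needs no number above $\max(\bar a,t+p)$. Hence:

- **(H1)** Every fact about a syntax relation in $H_m$ is true.
- **(H2)** For some constant $d$, every true such fact with arguments at most $r$ belongs to $H_m$ whenever $m\ge(r+2)^d$.

**Evaluation.** As in [18], we add

$$\begin{aligned}
&\mathrm{val}_\sigma(\mathrm{push}_\sigma(e,v,x),v)\approx x,\\
&u\not\approx v\to\mathrm{val}_\sigma(\mathrm{push}_\sigma(e,u,x),v)\approx\mathrm{val}_\sigma(e,v),\\
&\mathrm{val}_\sigma(\mathrm{push}_{\sigma'}(e,u,x),v)\approx\mathrm{val}_\sigma(e,v)\qquad\text{for }\sigma\ne\sigma'.
\end{aligned}$$

**Satisfaction.** We add Tarski's clauses, and assert every sentence that is due:

$$\begin{aligned}
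\mathrm{Atom}_\alpha(i,v_1,\dots,v_r)&\to\big(\mathrm{Sat}(e,i)\leftrightarrow\alpha(\mathrm{val}(e,v_1),\dots,\mathrm{val}(e,v_r))\big),\\
\mathrm{Neg}(i,j)&\to\big(\mathrm{Sat}(e,i)\leftrightarrow\neg\mathrm{Sat}(e,j)\big),\\
\mathrm{Or}(i,j,l)&\to\big(\mathrm{Sat}(e,i)\leftrightarrow\mathrm{Sat}(e,j)\vee\mathrm{Sat}(e,l)\big),\\
\mathrm{All}_\sigma(i,v,j)&\to\big(\mathrm{Sat}(e,i)\leftrightarrow\forall x:\sigma.\,\mathrm{Sat}(\mathrm{push}_\sigma(e,v,x),j)\big),\\
\mathrm{Due}(i,t)&\to\mathrm{Sat}(e,i).
\end{aligned}$$

Let $F$ be the set of axioms listed so far. It does not mention $\mathsf{vtx}$.

**Infinity.** The last axioms describe an infinite complete graph without monochromatic triangles:

$$<\text{ is a strict linear order on }\mathsf{vtx},\tag{R1}$$

$$\forall y.\exists z.\ y<z,\tag{R2}$$

$$y<z\wedge z<u\to\neg\big(\mathrm{col}(y,z)\approx\mathrm{col}(y,u)\wedge\mathrm{col}(y,u)\approx\mathrm{col}(z,u)\big).\tag{R3}$$

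The *delayed reflective extension* $U_g$ consists of $F$ and (R1)–(R3). It is finite.

### 4.3 Conservativeness

**Theorem 5.** *Every model of $T$ expands to a model of $U_g$.*

*Proof.* Interpret $\mathsf{idx}$ and $\mathsf{vtx}$ as $\mathbb N$ with its usual order, and $\mathrm{col}$ as an injection. Interpret the predicates of $H$ by its least model on $\mathbb N$. Let $\mathsf{env}$ be the set of assignments to the variables $x_v^\sigma$, with $\mathrm{val}$ reading and $\mathrm{push}$ overwriting a value. Let $\mathrm{Sat}(e,i)$ hold if $e$ satisfies $\phi_i$. The axiom for $\mathrm{Due}$ holds because $T\vDash\rho_k$ for all $k$. The other axioms hold by construction. ∎

### 4.4 Slow-down

The sentence

$$\mathrm{Inf}_m:=\forall i_1,\dots,i_m:\mathsf{idx}.\ \exists i.\bigwedge_{j\le m}i\not\approx i_j$$

says that there are more than $m$ indices. It has a polynomial-size proof from the existence of $m+1$ distinct indices. For $j=0,\dots,m$ in turn, one shows that there are $m+1-j$ distinct indices outside $\{i_1,\dots,i_j\}$.

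**Lemma 6.** *$\mathrm{Inf}_m$ has a proof of size polynomial in $m$ from (R1)–(R3).*

*Proof.* We argue within the theory. Suppose that $i_1,\dots,i_m$ exhaust $\mathsf{idx}$. Call a formula $K(z)$ *unbounded* if $\forall u.\exists z.(u<z\wedge K(z))$. For $j=0,\dots,m+1$, we prove that there are vertices $y_1,\dots,y_j$ and distinct indices $d_1,\dots,d_j$ for which

$$K_j(z):=\bigwedge_{l\le j}\big(y_l<z\wedge\mathrm{col}(y_l,z)\approx d_l\big)$$

is unbounded. For $j=0$ this is (R2).

For the step, choose $y_{j+1}$ satisfying $K_j$. Split the vertices $z>y_{j+1}$ satisfying $K_j$ into $m$ sets, according to the value of $\mathrm{col}(y_{j+1},z)$. If all $m$ sets were bounded, the largest of the bounds would bound their union. So some colour $d_{j+1}$ makes $K_{j+1}$ unbounded. Take $z$ satisfying $K_{j+1}$. For each $l\le j$, axiom (R3) applied to $y_l<y_{j+1}<z$ gives $d_{j+1}\not\approx d_l$.

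Each step has polynomial size. At the end we have $m+1$ distinct indices, and hence $\mathrm{Inf}_m$, which contradicts the supposition. ∎

**Theorem 7.** *$U_g$ is a finite conservative extension of $T$, and $\mathrm{slow}_{U_g}(n)\le g(n)^{O(1)}$ for $n\ge2$.*

*Proof.* A $T$-proof of size at most $n$ uses only axioms of length at most $n$. By Lemma 2 and Theorem 5, it therefore suffices to prove $\rho_n$ in $U_g$ in size $g(n)^{O(1)}$.

Let $\rho_n=\phi_r$ with $r\le n^{O(1)}$. By (H2), there is $m=g(n)^{O(1)}$ such that $H_m$ contains $\mathrm{Due}(r,g(n)^2)$ and the syntax facts describing all subformulas of $\rho_n$.

From $\mathrm{Inf}_m$ and the order axioms we obtain indices $a_0\prec\dots\prec a_{m-1}$ with $\mathrm{Zero}(a_0)$ and $\mathrm{Succ}(a_j,a_{j+1})$. Indeed, at stage $j$ every index $\preceq a_j$ is among $a_0,\dots,a_j$. By $\mathrm{Inf}_m$, the index $a_j$ is not greatest, so it has an immediate successor.

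Replaying the Horn derivations proves every fact of $H_m$, with $a_j$ in place of $j$. For the subformulas $\phi_i$ of $\rho_n$, from the atoms upwards, we now prove

$$\forall e.\Big(\mathrm{Sat}(e,a_i)\leftrightarrow\phi_i\big[x_v^\sigma\mapsto\mathrm{val}_\sigma(e,a_v)\text{ for all free }x_v^\sigma\big]\Big).$$

Atoms and propositional connectives use the corresponding satisfaction axiom. For $\phi_i=\forall x_v^\sigma.\phi_j$, instantiate the equivalence for $\phi_j$ at $\mathrm{push}_\sigma(e,a_v,x)$. Then simplify it by the evaluation axioms, using that $a_0,\dots,a_{m-1}$ are distinct.

Finally, the axiom for $\mathrm{Due}$ gives $\mathrm{Sat}(e,a_r)$, and hence $\rho_n$. Including Lemma 6, the proof has size $m^{O(1)}$. ∎

### 4.5 Speed-up

We first show that a short proof gets nothing more from (R1)–(R3) than a small number of indices.

**Lemma 8.** *If a $\Sigma$-sentence has a $U_g$-proof of size at most $n$, then it has a proof of size $n^{O(1)}$ from $F\cup\{\mathsf{Two},\mathrm{Inf}_{n^2}\}$.*

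*Proof.* Let $Y$ be the set of vertex variables in the proof, so $|Y|\le n$. Variables are the only terms of sort $\mathsf{vtx}$.

**(i) Diagrams.** A *diagram* $D$ is a tuple of fresh variables with an entry $D_{yz}$ for all $y,z\in Y$. An entry consists of two Boolean variables, standing for $y<z$ and $y\approx z$, and an index variable, standing for $\mathrm{col}(y,z)$. The *row* $D_y$ consists of all entries whose subscript involves $y$.

For a quantifier-free formula $\phi$, obtain $\phi^*$ by replacing these atoms and terms with their variables. Axioms (R1) and (R3), and the equality axioms involving $\mathsf{vtx}$, are universal and contain only vertex variables. Let $\mathrm{Ok}(D)$ be the conjunction of the translations of all their instances over $Y$. Thus $\mathrm{Ok}(D)$ says that $D$ describes, modulo $\approx$, an ordered coloured graph without monochromatic triangles.

Extend the translation by

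$$(\forall y.\phi)^*:=\forall D_y.(\mathrm{Ok}(D)\to\phi^*)\qquad\text{for }y\in Y,$$

letting it commute with connectives and all other quantifiers. Translations have polynomial size.

**(ii) Invariance.** Let $\phi$ be a subformula of the proof, with set of free vertex variables $X$. Let $\theta:X\to Y$ be a substitution that can be applied to $\phi$ without capture. We claim that there is a polynomial-size proof of

$$\mathrm{Ok}(D)\wedge\mathrm{Ok}(D')\wedge\bigwedge_{u,v\in X}D_{uv}=D'_{\theta u\,\theta v}\ \to\ \big(\phi^*(D)\leftrightarrow(\phi\theta)^*(D')\big),\tag{4}$$

where entries are compared componentwise.

We build the proof by recursion on $\phi$. Only the case $\phi=\forall y.\psi$ with $y\in Y$ needs an argument. Here $y\notin X\cup\theta X$, and we extend $\theta$ by $\theta y=y$. It suffices to match every new row $D_y$ satisfying $\mathrm{Ok}$ with a new row $D'_y$ satisfying $\mathrm{Ok}$, and conversely, so that the diagrams agree on $X\cup\{y\}$ along $\theta$. Suppose that $D_y$ is given.

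- If $y\approx u$ in $D$ for some $u\in X$, make $y$ a copy of $\theta u$ in $D'$. Each conjunct of $\mathrm{Ok}$ for the new diagram is a conjunct for the old one. Agreement follows from the equality conditions in $\mathrm{Ok}(D)$.
- Otherwise make $y$ a new point of $D'$. Place it immediately above the greatest $\theta u$ such that $u\in X$ and $u<y$ in $D$, or below all points if there is no such $u$. Copy from $D$ the colour $\mathrm{col}(y,y)$ and the colours between $y$ and the points equivalent to members of $\theta X$. This is well defined, since $D$ and $D'$ agree on $\approx$ along $\theta$. Give all remaining pairs involving $y$ one colour that does not occur in $D'$. Such a colour exists by $\mathrm{Inf}_{n^2}$.

In the second case, agreement and the order and equality conditions hold by construction. A triangle avoiding $y$ is unchanged. A triangle through $y$ whose other points are equivalent to members of $\theta X$ is a copy of a triangle in $D$. Every other triangle through $y$ has an edge of the new colour, while its edge opposite $y$ has an old colour. So no triangle is monochromatic.

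The converse direction is the same construction with the diagrams exchanged, since $\theta$ induces an isomorphism between $X$ and $\theta X$ modulo $\approx$. The new entries are given by explicit case distinctions of polynomial size, and each of the $n^{O(1)}$ conditions is verified in $n^{O(1)}$ cases. The universal closure of (4) for $\psi$ is proved once and then instantiated. Thus each step adds only a polynomial to the proof, and (4) follows.

**(iii) Translating the proof.** For each line $\phi$ we prove $\mathrm{Ok}(D)\to\phi^*$.

Propositional axioms, modus ponens and generalisation are immediate. Axioms not mentioning $\mathsf{vtx}$ are unchanged. Instances of (Q1) and (Q2) that quantify over another sort become instances of the same schemes. No capture arises in (Q1), because a translated term contains a variable of $D_{yz}$ only if the original term contains $y$ and $z$.

Consider (Q1) for vertices, with $\theta=[y\mapsto z]$. The diagram $\widehat D$ given by $\widehat D_{uv}=D_{\theta u\,\theta v}$ satisfies $\mathrm{Ok}$ and differs from $D$ only in row $y$. So $(\forall y.\phi)^*(D)$ gives $\phi^*(\widehat D)$, and (4) gives $(\phi\theta)^*(D)$.

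For (Q2) with a vertex variable $y$, use (4) with the identity substitution. It shows that, among diagrams satisfying $\mathrm{Ok}$, the formula $\phi^*$ does not depend on row $y$ when $y$ is not free in $\phi$.

The translated matrices of (R1), (R3) and the equality axioms involving $\mathsf{vtx}$ are conjuncts of $\mathrm{Ok}$. For (R2), put $z$ above all other points and give all its edges one new colour.

The last line is a $\Sigma$-sentence, and so is its own translation. We discharge $\mathrm{Ok}(D)$ using a diagram in which all points are equal and all colours coincide. ∎

**Theorem 9.** *For $n\ge2$ we have $\mathrm{fast}_{U_g}(n)\le n^{O(1)}\cdot2^{O(g^{-1}(n))}$.*

*Proof.* Let $m=n^2+1$ and

$$\Gamma=\{\mathsf{Two}\}\cup\{\rho_k:k\ge1,\ g(k)\le n\}.$$

We interpret $F\cup\{\mathsf{Two},\mathrm{Inf}_{n^2}\}$ in $\Gamma$, leaving $\Sigma$ unchanged.

An index is an $m$-tuple of Boolean values of which exactly one is true, and so represents a number below $m$. Equality, $\prec$ and the predicates of $H$ are given by their tables on $\{0,\dots,m-1\}$, using $H_m$.

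Choose $m'=m^{O(1)}$ that is at least $m$ and exceeds all variable indices in $\phi_0,\dots,\phi_{m-1}$. An environment is a tuple of values for the variables $x_v^\sigma$ with $v<m'$, compared componentwise. The graphs of $\mathrm{val}$ and $\mathrm{push}$ describe reading and overwriting a component. The formula $\mathrm{Sat}(e,i)$ is the disjunction, over $j<m$, of "$i$ represents $j$ and $\phi_j$ holds of $e$".

All these formulas have size $m^{O(1)}$. Each axiom of $F$, and each equality, totality or uniqueness axiom, has a bounded number of index variables. We prove its translation by distinguishing $m^{O(1)}$ cases.

- The order axioms and $H$ are checked from the tables.
- The evaluation, equality, totality and uniqueness axioms reduce to equality reasoning.
- By (H1), each Tarski clause with a true premise becomes an equivalence between variants of one formula.
- If $\mathrm{Due}(i,t)$ is in $H_m$, then $\phi_i=\rho_k$ for some $k$ with $g(k)^2\le t\le n^2$. So $\phi_i\in\Gamma$.

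There are $m$ distinct indices, which gives a polynomial-size proof of the translation of $\mathrm{Inf}_{n^2}$.

Now let $\phi$ be a $\Sigma$-sentence with $\|\phi\|_{U_g}\le n$. Lemma 8 and this interpretation yield a proof of $\phi$ from $\Gamma$ of size $n^{O(1)}$. By Lemma 2, the members of $\Gamma$ have $T$-proofs of total size $2^{O(g^{-1}(n)+1)}$. ∎

## 5 The Trade-Off

### 5.1 Matching bounds

We say that $T$ has *exponential covering size* if $\mathrm{cov}_T(n)\ge2^{\varepsilon n}$ for some $\varepsilon>0$ and all sufficiently large $n$.

**Theorem 10.** *Let $T$ be admissible.*

1. *For every rational $a\in[0,1]$, there is a finite conservative extension $U$ of $T$ with*
$$\mathrm{ht}(\mathrm{slow}_U)\le a\qquad\text{and}\qquad\mathrm{ht}(\mathrm{fast}_U)\le1-a.$$
2. *If $T$ has exponential covering size, then every finite extension $U$ of $T$ satisfies*
$$\mathrm{ht}(\mathrm{slow}_U)+\mathrm{ht}(\mathrm{fast}_U)\ge1.$$

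*In particular, if $T$ has exponential covering size, the least possible height of $\max(\mathrm{slow}_U,\mathrm{fast}_U)$ over its finite conservative extensions is exactly $1/2$.*

*Proof.* **(1)** The number $\exp_a(k)$ is obtained from $k$ by $O(\log^*k)$ logarithms and exponentials, whose values do not exceed $\exp_a(k)$. So it can be approximated within 1 in time polynomial in its value. Adding 1, rounding up and taking running maxima gives a delay function $g$ with

$$\exp_a(k)\le g(k)\le\exp_a(k)+3.$$

Take $U=U_g$. Theorem 7 and equation (1) give $\mathrm{ht}(\mathrm{slow}_U)\le a$.

For large $n$, let $k=g^{-1}(n)$. Then $\exp_a(k)\le n$, and so

$$A(2^k)=A(k)+1\le A(n)+1-a.$$

By Theorem 9, $\mathrm{fast}_U(n)\le\max(n,2^k)^{O(1)}$. Equation (1) now gives $\mathrm{ht}(\mathrm{fast}_U)\le1-a$.

**(2)** Write $s=\mathrm{slow}_U(n)$. By Theorem 4, for large $n$,

$$A(2^{\varepsilon n})-A(n)\le\big(A(\mathrm{fast}_U(s^c))-A(s^c)\big)+\big(A(s^c)-A(s)\big)+\big(A(s)-A(n)\big).$$

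The left side tends to 1. The upper limits of the three summands are at most $\mathrm{ht}(\mathrm{fast}_U)$, $0$ and $\mathrm{ht}(\mathrm{slow}_U)$, respectively. ∎

At the two ends of the trade-off, Theorem 4 gives bounds that need no reference to heights. Suppose that $T$ has exponential covering size. If $\mathrm{slow}_U$ is polynomially bounded, then $\mathrm{fast}_U(n)\ge2^{n^{\Omega(1)}}$. If $\mathrm{fast}_U$ is polynomially bounded, then $\mathrm{slow}_U(n)\ge2^{\Omega(n)}$.

### 5.2 Examples

For unary functions $f_0,f_1$ and a word $w=w_1\dots w_k$, we write $f_w(x)$ for $f_{w_1}(\dots f_{w_k}(x)\dots)$. We consider four admissible theories.

**Quantifier-free induction.** The signature has a sort $\mathsf{nat}$ with constructors $0$ and $s$, and a sort $\mathsf{elem}$. It has uninterpreted functions $h:\mathsf{nat}\to\mathsf{elem}$ and $f_0,f_1:\mathsf{elem}\to\mathsf{elem}$, and a predicate $P$ on $\mathsf{elem}$. The axioms are disjointness and injectivity of the constructors, and induction on $\mathsf{nat}$ for quantifier-free formulas with parameters. One may equally restrict induction to literals.

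**Acyclicity.** The signature is the datatype of bit strings, with constructors $\mathsf{nil},c_0,c_1$. The axioms are disjointness, injectivity and exhaustiveness of the constructors, and $\forall x.\,c_w(x)\not\approx x$ for all nonempty words $w$.

**Tarski biconditionals.** Start from any consistent admissible theory. As in [18], add sorts and constructors for its syntax, so that each of its sentences $\phi$ has a code $\ulcorner\phi\urcorner$ copying its syntax tree. Add a predicate $\mathrm{True}$ and the axioms $\phi\leftrightarrow\mathrm{True}(\ulcorner\phi\urcorner)$ for these sentences.

**Local reflection.** Add to $\mathsf{PA}$ the axioms $\Box\phi\to\phi$ for all sentences $\phi$. Here $\Box$ is the usual provability predicate of $\mathsf{PA}$, and codes are written as binary numerals of length $O(|\phi|)$.

**Theorem 11.** *Each of these theories has exponential covering size. Hence both parts of Theorem 10 apply to it.*

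*Proof.* In each case we exhibit axioms of length $O(k)$ such that any set $\Delta$ of axioms entailing all of them has total length $2^{\Omega(k)}$.

**Quantifier-free induction.** Take the induction axioms for $P(f_w(h(x)))$ with $w\in\{0,1\}^k$. Define a structure $M_w$ as follows. The sort $\mathsf{nat}$ is the disjoint union of $\mathbb N$ and $\mathbb Z$, with the usual successor. The sort $\mathsf{elem}$ is $\mathsf{nat}\times\{0,1\}^*$, with $h(x)=(x,\epsilon)$ and $f_i(x,u)=(x,iu)$. The predicate $P$ fails exactly at the pairs $(x,w)$ with $x$ in the copy of $\mathbb Z$. The constructor axioms hold in $M_w$, and induction for $P(f_w(h(x)))$ fails.

With parameters fixed, every equation holds either for all $x:\mathsf{nat}$ or for at most one. Every $P$-atom not of the form $P(f_w(h(t)))$ has a truth value independent of $x$. So a quantifier-free formula without such an atom defines a finite or cofinite set. If this set contains $0$ and is closed under $s$, its complement is a finite subset of $\mathbb Z$ closed under predecessor, and is therefore empty. Thus induction for the formula holds in $M_w$.

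It follows that $\Delta$ contains an atom $P(f_w(h(t)))$ for each $w$. Its total length is at least $2^k$.

**Acyclicity.** Take the axioms for all words of length $k$. Let $w$ be such a word that is *primitive*, meaning that it is not a proper power. Let $M_w$ consist of all finite words and all infinite words $uw^\omega$, where $c_i$ prefixes the letter $i$. The constructor axioms hold in $M_w$.

The equation $c_v(x)=x$ forces $x=v^\omega$. So the axiom for $v$ fails in $M_w$ exactly if $v$ is a power of a rotation of $w$. Every nonempty word is a power of a unique primitive word. Hence $\Delta$ contains a separate axiom, of length at least $k$, for each rotation class of primitive words of length $k$. Each class has $k$ members. The total length is therefore at least the number of these words, which is at least $2^k-2^{k/2+1}$.

**Tarski biconditionals.** Expand a model of the base theory by interpreting the syntax constructors freely and $\mathrm{True}$ correctly. Changing $\mathrm{True}$ at one code falsifies exactly one axiom, so no biconditional follows from the remaining axioms. Fix a sentence $\gamma$ and set

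$$\psi_\epsilon=\gamma,\qquad\psi_{0w}=\neg\psi_w,\qquad\psi_{1w}=\gamma\vee\psi_w.$$

The $2^k$ biconditionals for the sentences $\psi_w$ with $|w|=k$ have length $O(k)$, and $\Delta$ contains them all.

**Local reflection.** We use a standard argument from provability logic; see [2] for the completeness and soundness theorems involved. By the diagonal lemma there is a formula $\beta(x)$ whose instance at $j$ is equivalent in $\mathsf{PA}$ to $\Box^j\bot$. With binary numerals, the reflection axioms for these instances with $j<2^k$ have length $O(k)$. Over $\mathsf{PA}$ they imply $\neg\Box^{2^k}\bot$.

Suppose that $\Delta$ contains only $r<2^k$ reflection axioms, with conjunction $R$. Then $\mathsf{PA}\vdash R\to\neg\Box^{r+1}\bot$.

In a finite transitive irreflexive Kripke model, a world refuting $\Box^{r+1}\bot$ sees a chain of $r+1$ worlds satisfying it. Each formula $\Box p\to p$ fails at no more than one world of a chain. So any $r$ such formulas hold together at some world of this chain. By Kripke completeness and arithmetical soundness of provability logic,

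$$\mathsf{PA}\vdash\Box(R\to\neg\Box^{r+1}\bot)\to\Box^{r+1}\bot.$$

Hence $\mathsf{PA}\vdash\Box^{r+1}\bot$, which contradicts the soundness of $\mathsf{PA}$. Thus $\Delta$ has at least $2^k$ members. ∎

## 6 Conclusion

Reflection replaces infinitely many axioms by finitely many without changing the theorems. We showed that, in general, no finite encoding also preserves proof lengths up to a polynomial. For the four theories of Section 5.2, every finite extension has a slow-down or a speed-up of height at least $1/2$. For every admissible theory, a delayed reflective extension keeps both heights at most $1/2$, and every other rational division of the total height 1 can be achieved as an upper bound.

The lower bound has two limits. First, it gives nothing for the unrestricted induction scheme, because one induction axiom for a formula $S_i$ of Section 3.1 entails all short induction axioms. That axiom is not available when induction is restricted to literals or to quantifier-free formulas. Second, our bounds concern proof size in calculi with cut, and the proof of Theorem 3 uses lemmas with many quantifiers. We leave open whether a similar trade-off holds for resolution and superposition.
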